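# Wavelet Density Estimators for Stationary and Ergodic Continuous Time Processes: Minimax Uniform Rates and the Exact Cost of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study wavelet estimators of the marginal density $f$ of a stationary and ergodic $\mathbb R^d$-valued process observed on $[0,T]$. Neither mixing nor the Markov property is required. We assume that the conditional densities at a fixed lag $\delta$ exist and that their time average converges uniformly to $f$, with error $\Delta_T$. Suppose that $f$ is $s$-Hölder and that the conditional expected time spent in a cube of side $h$ during $\delta$ time units is uniformly $O(h^\gamma)$, where $0\le\gamma\le d$. With sufficiently regular wavelets and a suitable resolution, the uniform error on compact sets is almost surely $O((\log T/T)^{s/(2s+d-\gamma)}+\Delta_T)$. Both terms are minimax optimal. We then determine all the rate exponents that one estimator can attain, in expected uniform error, when $(s,\gamma)$ is unknown but the lag, the constants of the classes and a positive lower bound on $s$ are known. Adaptation can cost a power of $T$.

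**Keywords:** multivariate density estimation, ergodicity, wavelet-based estimators, occupation times, martingale differences, minimax rates, adaptation.

**Mathematics Subject Classification:** 62G07; 62G20; 62M09; 60F15.

## 1. INTRODUCTION

Consider a stationary and ergodic process $\{X_t:t\ge0\}$ in $\mathbb R^d$ with marginal density $f$. Given the path on $[0,T]$, the linear wavelet estimator of $f$ at resolution level $m$ is

$$\widehat f_{T,m}(x)=\frac1T\int_0^TK_m(x,X_t)\,dt,\tag{1.1}$$

where $K_m$ is a wavelet projection kernel. Its discrete time version was studied in the uniform norm by Masry (1997) and Giné and Nickl (2009).

In continuous time, irregular paths allow faster rates than independent data. Castellana and Leadbetter (1986) obtained the parametric rate, and Bosq (1997) gave an almost sure uniform version. Blanke and Bosq (2000) found a family of intermediate minimax rates in mean square. Blanke (2003) constructed pointwise estimators whose almost sure rates adapt to the regularity of both the density and the paths. For diffusions in dimension $d\ge3$ and an $s$-Hölder density, the rate exponent is $s/(2s+d-2)$; see Dalalyan and Reiß (2007) and Strauch (2018). Dexheimer *et al.* (2020) proved this exponent in the uniform norm for exponentially $\beta$-mixing Markov processes with a heat kernel bound, and adapted to $s$ up to an iterated logarithm. These results rest on quantitative asymptotic independence.

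Under ergodicity, the usual method is to centre the estimator by conditional expectations; see Györfi (1981), and Wu *et al.* (2010) for a quantitative theory in discrete time. Bouzebda, Didi and El Hajj (2015) applied this method to (1.1), and Bouzebda and Didi (2020) applied it to kernel estimators of derivatives. The former paper assumes that the time average of the conditional densities at a lag $\delta$ converges uniformly to $f$. Write $\Delta_T$ for the error in this convergence. Its Theorem 3.1 asserts that, if $m\to\infty$ and $2^{dm}\log T/T\to0$, then on compact sets, almost surely,

$$\sup_x|\widehat f_{T,m}(x)-\mathbb E\widehat f_{T,m}(x)|=O\Big(\Big(\frac{2^{dm}\log T}{T}\Big)^{1/2}\Big)+O(2^{-dm/2}).\tag{1.2}$$

The second term is not correct, as Proposition 3.4 below shows. The statement becomes true, for bounded $f$, when that term is replaced by $O(\Delta_T)$. We improve this corrected statement in three ways.

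First, we multiply $2^{dm}\log T/T$ by a bounded factor $\tau(2^{-m})$, the largest conditional expected sojourn in a cube of side $2^{-m}$. This needs no further hypothesis, and a version holds for all levels simultaneously.

Second, if $\tau(h)=O(h^\gamma)$ and $f$ is $s$-Hölder, we obtain the rate $(\log T/T)^{s/(2s+d-\gamma)}+\Delta_T$ and prove that no estimator improves either term over the class. The first term of (1.2) corresponds to $\gamma=0$, and the diffusion rate to $\gamma=2$.

Third, we solve the problem of adaptation to $(s,\gamma)$ for the expected uniform error. Suppose that the constants of the classes are known and that $s$ is bounded away from zero. Then one estimator attains the exponents $e(s,\gamma)$ if and only if, for all parameter values under consideration,

$$e(s,\gamma)\le\frac{s}{2s+d-\gamma},\qquad\min\{e(s,\gamma),e(s',\gamma')\}\le\frac{s}{s+d-\gamma'}.$$

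The second constraint can force a polynomial loss. We know of no earlier result that identifies this loss, even for mixing processes.

Section 2 fixes the wavelet notation. Section 3 states the results on density estimation, and Section 4 gives a consequence for regression. Section 5 discusses limitations. All proofs are in Section 6.

## 2. MULTIRESOLUTION ANALYSIS

Let $\phi$ be the scaling function of an orthonormal $r$-regular multiresolution analysis of $L_2(\mathbb R^d)$, $r\ge1$. Assume that $\phi$ is supported in $[-N,N]^d$, with $N$ an integer. For $m\ge0$, put

$$\phi_{mk}(x)=2^{dm/2}\phi(2^mx-k),\quad K_m(x,y)=\sum_{k\in\mathbb Z^d}\phi_{mk}(x)\phi_{mk}(y),\quad P_mg(x)=\int K_m(x,y)g(y)\,dy.$$

The kernel $K_m$ is bounded by $C2^{dm}$ and vanishes when $|x-y|_\infty>2N2^{-m}$. The operator $P_m$ reproduces polynomials of degree at most $r$ (Meyer (1992), Chapter 2).

Fix a closed cube $D\supset[0,1]^d$; every compact set lies in such a cube. Let $D^+$ be its closed $2N$-neighbourhood for $|\cdot|_\infty$. All cubes have sides parallel to the axes, and $\|\cdot\|_B$ denotes the essential supremum norm on $B$. Set

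$$B_{mk}=2^{-m}(k+[-N,N]^d),\qquad\mathcal K_m=\{k:B_{mk}\cap D\ne\emptyset\}.$$

There are at most $C2^{dm}$ indices in $\mathcal K_m$, and the corresponding cubes lie in $D^+$. Moreover,

$$\Big\|\sum_kc_k\phi_{mk}\Big\|_D\le C2^{dm/2}\max_{k\in\mathcal K_m}|c_k|,\qquad\|P_mg\|_D\le C\|g\|_{D^+}.\tag{2.1}$$

For $0<s\le r$, let $q=\lceil s\rceil-1$. We write $g\in\mathcal H(s,L)$ if, on $D^+$, the derivatives of $g$ of orders $0,\dots,q$ are bounded by $L$ and those of order $q$ are $(s-q)$-Hölder with constant $L$. For such $g$, Taylor's formula gives

$$\|P_mg-g\|_D\le CL2^{-ms},\tag{2.2}$$

with $C$ independent of $s$.

## 3. MULTIVARIATE DENSITY ESTIMATION

Let $X$ be stationary, ergodic and progressively measurable for a completed filtration $(\mathcal F_t)$, which is trivial for $t<0$. Fix $\delta>0$. We assume throughout that $X_t$ has a conditional density $f_t$ given $\mathcal F_{t-\delta}$. Conditional densities and expectations given $\mathcal F_{t-\delta}$ are taken progressively measurable for this delayed filtration. Put

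$$\overline f_T=\frac1T\int_0^Tf_t\,dt,\qquad\Delta_T=\|\overline f_T-f\|_{D^+},\qquad\ell_T=\frac{\log T}{T}.$$

For $0<h\le1$, the *sojourn modulus* $\tau(h)$ is the smallest number such that, for every $t\ge0$ and every closed cube $B\subset D^+$ of side $h$,

$$\mathbb E\Big[\int_t^{t+\delta}\mathbf 1_B(X_{t'})\,dt'\,\Big|\,\mathcal F_t\Big]\le\tau(h)\quad\text{a.s.}$$

We always have $\tau(h)\le\delta$. Our hypotheses are as follows.

(C.1) The density $f$ is bounded on $D^+$, and $\Delta_T\to0$ almost surely.

(C.2) $f\in\mathcal H(s,L)$, where $0<s\le r$.

(C.3) $\tau(h)\le Ah^\gamma$ for $0<h\le1$, where $0\le\gamma\le d$.

**Comments on hypotheses.** Condition (C.1) is a local form, for bounded $f$, of Condition (C.1) of Bouzebda *et al.* (2015). The quantity $\Delta_T$ involves no smoothing parameter. For example, suppose that $f_t-f$ lies in an $L_2$ Sobolev space on $D^+$ of order greater than $d/2$, and that $|\mathbb E\langle f_t-f,f_{t'}-f\rangle|$ is bounded by an integrable function of $t-t'$. Sobolev's embedding then gives $\mathbb E\Delta_T=O(T^{-1/2})$.

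Condition (C.3) always holds with $\gamma=0$ and $A=\delta$. If the conditional density of $X_{t+v}$ given $\mathcal F_t$ is at most $Cv^{-d/\alpha}$ for $0<v\le\delta$, then

$$\tau(h)\le\int_0^\delta\min(1,Ch^dv^{-d/\alpha})\,dv.$$

This is $O(h^{\min(\alpha,d)})$ if $\alpha\ne d$, and $O(h^d\log(2/h))$ if $\alpha=d$. The usual heat kernel bound gives $\alpha=2$. A Gaussian process with independent coordinates, whose prediction variances at horizon $v$ are at least $cv^{2H}$, gives $\alpha=1/H$.

Define

$$u_T(m)=\frac{\tau(2^{-m})\,2^{dm}(m+\log T)}{T},\qquad e_0(s,\gamma)=\frac{s}{2s+d-\gamma}.$$

**Theorem 3.1.** *Under* (C.1) *there is a nonrandom constant $C$ such that, almost surely, for all large $T$ and simultaneously for all $m\ge0$,*

$$\|\widehat f_{T,m}-P_m\overline f_T\|_D\le C\big(\sqrt{u_T(m)}+u_T(m)\big),$$

$$\|\widehat f_{T,m}-\mathbb E\widehat f_{T,m}\|_D\le C\big(\sqrt{u_T(m)}+u_T(m)+\Delta_T\big).$$

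**Theorem 3.2.** *Assume* (C.1)–(C.3), *and let $2^{-m(T)}\asymp\ell_T^{1/(2s+d-\gamma)}$. Then, almost surely,*

$$\|\widehat f_{T,m(T)}-f\|_D=O\big(\ell_T^{e_0(s,\gamma)}+\Delta_T\big).$$

Now fix any $L,A>0$. Let $\mathcal P(s,\gamma)$ be the class of stationary ergodic processes that satisfy (C.1)–(C.3) for their natural filtration.

**Theorem 3.3.** *Let $0<s\le r$ and $0\le\gamma\le d$. For all large $T$, uniformly in $\varepsilon\in[0,1]$,*

$$\inf_{\widetilde f_T}\ \sup_{X\in\mathcal P(s,\gamma):\ \mathbb E\Delta_T\le\varepsilon}\mathbb E\|\widetilde f_T-f\|_D\asymp\ell_T^{e_0(s,\gamma)}+\varepsilon,$$

*where the infimum is over all estimators based on $\{X_t:0\le t\le T\}$.*

**Proposition 3.4.** *There are an integer $m_0$ and a stationary ergodic process with a compactly supported $C^\infty$ density that has the following properties for its natural filtration. First, $\tau(h)=O(h^d)$, and $\sup_{\mathbb R^d}|\overline f_T-f|\to0$ almost surely and in $L^2$. Second, almost surely, for every $a>0$,*

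$$\limsup_{T\to\infty}\ T^a\inf_{m\ge m_0}\|\widehat f_{T,m}-\mathbb E\widehat f_{T,m}\|_D=\infty.$$

With $2^{dm}\asymp\sqrt T$, this contradicts (1.2).

### 3.1. Adaptive Estimation

Let $0<s_0\le r$, let $\Theta\subset[s_0,r]\times[0,d]$ be any nonempty set, and let $e:\Theta\to(0,\infty)$ be any function. We call $e$ *attainable* if there is one family of estimators $(\widetilde f_T)$ with the following property. For each $\theta\in\Theta$ there are $C_\theta$ and $T_\theta$ such that

$$\mathbb E\|\widetilde f_T-f\|_D\le C_\theta\big(\ell_T^{e(\theta)}+\mathbb E\Delta_T\big)\quad\text{for all }X\in\mathcal P(\theta),\ T\ge T_\theta.\tag{3.1}$$

The estimators may depend on $\Theta,e,L,A,\delta$, but not on $\theta$.

**Theorem 3.5.** *The function $e$ is attainable if and only if, for all $(s,\gamma)$ and $(s',\gamma')$ in $\Theta$,*

$$e(s,\gamma)\le\frac{s}{2s+d-\gamma},\tag{3.2}$$

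$$\min\{e(s,\gamma),e(s',\gamma')\}\le\frac{s}{s+d-\gamma'}.\tag{3.3}$$

*Both conditions remain necessary if* (3.1) *is required only for processes with $\Delta_T\equiv0$. When they hold, the estimator can be chosen so that its error is also $O(\ell_T^{e(\theta)}+\Delta_T)$ almost surely, for every $\theta\in\Theta$ and $X\in\mathcal P(\theta)$.*

**Corollary 3.6.** *Let $0<s<s'\le r$ and $0\le\gamma'<\gamma\le d$. The minimax exponent $e_0$ is attainable on $\{(s,\gamma),(s',\gamma')\}$ if and only if*

$$s\ge\gamma-\gamma'\qquad\text{or}\qquad\frac1s-\frac1{s'}\le\frac1{d-\gamma'}.$$

One natural choice of $e$ can be attained without knowing $L$, $A$ or $s_0$. Let $I_i=[(i-1)\delta,i\delta]$, and define the observable quantities

$$\sigma_T^2(m)=\max_{j\le m}\max_{k\in\mathcal K_j}\frac{4^{dj}(j+\log T)}{T^2}\sum_{i=1}^{\lfloor T/\delta\rfloor}\Big(\int_{I_i}\mathbf 1_{B_{jk}}(X_t)\,dt\Big)^2,$$

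$$\kappa_T(m)=C_0\Big(\sigma_T(m)+\frac{\delta\,2^{dm}(m+\log T)}{T}\Big).$$

Here $C_0=C_0(\phi,D,\delta)$ is the constant of Lemma 6.2. Restrict $j$ and $m$ to $\{0,\dots,\lceil d^{-1}\log_2T\rceil\}$. In the manner of Goldenshluger and Lepski (2011), let $\widehat m$ be the smallest minimizer of

$$G(m)=2\kappa_T(m)+\max_{j\ge m}\big(\|\widehat f_{T,j}-\widehat f_{T,m}\|_D-2\kappa_T(j)\big)_+.$$

**Theorem 3.7.** *For all $L,A>0$, $0<s\le r$ and $0\le\gamma\le d$, the estimator $\widehat f_{T,\widehat m}$ satisfies* (3.1), *and the corresponding almost sure bound, with*

$$e(s,\gamma)=\min\Big\{\frac{s}{2s+d-\gamma},\frac{s}{s+d}\Big\}.$$

*In particular, it attains the minimax rate whenever $s\ge\gamma$.*

**Some comments on the results.** Take $d=3$ and $r\ge2$. The minimax exponents on $\mathcal P(1,2)$ and $\mathcal P(2,0)$ are $1/3$ and $2/7$. By (3.3), every estimator has exponent at most $1/4$ on one of these classes. The reason is that a dip in the observed occupation measure has two explanations. It may be a real dip of $f$, or it may be filled by rare long sojourns that have not yet occurred.

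The exponent $s/(s+d)$ in Theorem 3.7 is sharp in the following sense. If $1/s-1/r>1/d$, then by (3.3) no estimator that attains the minimax rate on $\mathcal P(r,0)$ has a larger exponent on $\mathcal P(s,\gamma)$.

These lower bounds concern the maximal risk over a class. They do not conflict with almost sure statements about a fixed process, such as those of Blanke (2003).

## 4. MULTIVARIATE REGRESSION ESTIMATION

Let $(X_t,Y_t)$ be stationary, ergodic and progressively measurable for $(\mathcal F_t)$. The quantities $\Delta_T$ and $\tau$ now refer to this filtration. For a bounded Borel function $\varphi$, put

$$\mu(x)=\mathbb E[\varphi(Y_0)\mid X_0=x],\qquad\widehat H_{T,m}(x)=\frac1T\int_0^T\varphi(Y_t)K_m(x,X_t)\,dt.$$

We use two further conditions. The first is implied by Condition (N.5) of Bouzebda *et al.* (2015).

(N.1) $\mathbb E[\varphi(Y_t)\mid\mathcal F_{t-\delta},X_t]=\mu(X_t)$ for all $t\ge0$.

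(N.2) $\mu\in\mathcal H(s,L)$, and $f>0$ on a compact set $D_0\subset D$.

**Theorem 4.1.** *Assume* (C.1)–(C.3), (N.1) *and* (N.2). *Choose $m=m(T)$ as in Theorem 3.2. Then, almost surely,*

$$\sup_{x\in D_0}\Big|\frac{\widehat H_{T,m}(x)}{\widehat f_{T,m}(x)}-\mu(x)\Big|=O\big(\ell_T^{e_0(s,\gamma)}+2^{-m\min(s,1)}\Delta_T\big).$$

*For $s\le1$ this is $O(\ell_T^{e_0(s,\gamma)})$, however slowly $\Delta_T$ tends to zero.*

## 5. CONCLUDING REMARKS AND FUTURE WORK

Dependence affects the uniform error in two separate ways. Its short range part acts through $\tau$ and determines the exponent. Its long range part acts through the additive term $\Delta_T$, which has to be evaluated in each model.

Our hypotheses and those of the mixing literature are not nested, since $\tau$ involves conditioning on the whole past. Our lower bounds use right-continuous processes with jumps. We do not know whether (3.3) remains necessary for continuous paths, or whether every attainable $e$ can be attained with $L$ and $A$ unknown. We have not treated unbounded $\varphi$ or limit distributions.

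## 6. PROOFS

The basic tool is a Bernstein inequality whose scale is the expected sojourn rather than the lag. Its first step adapts the moment arguments of Khasminskii (1959) and Garsia (1973). The use of an observed variance follows the idea of empirical Bernstein bounds; see Maurer and Pontil (2009), and Banerjee and Alquier (2026) for regenerative processes.

**Lemma 6.1.** *Let $(a_t)$ and $(\chi_t)$ be progressively measurable, with $|\chi_t|\le a_t\le1$. Suppose that, for a constant $w$ and every $t\ge0$,*

$$\mathbb E\Big[\int_t^{t+\delta}a_{t'}\,dt'\,\Big|\,\mathcal F_t\Big]\le w\quad\text{a.s.}$$

*Let $\overline a_t$ and $\overline\chi_t$ be the conditional expectations given $\mathcal F_{t-\delta}$, and put*

$$S_T=\int_0^T(\chi_t-\overline\chi_t)\,dt,\qquad Q_n=\sum_{i=1}^n\Big(\int_{I_i}a_t\,dt\Big)^2,\qquad\Lambda_n=\int_0^{n\delta}\overline a_t\,dt.$$

*There is an absolute constant $C$ such that, for $n\ge1$ and $x\ge1$, with probability at least $1-Cne^{-x}$,*

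$$\sup_{T\in I_{n+1}}|S_T|\le C\big(\sqrt{x\min(Q_n,w\Lambda_n)}+wx\big),\qquad Q_n\le C(w\Lambda_n+w^2x^3).$$

*Proof.* We may assume $w>0$. Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{(i-2)\delta}]$ and

$$Z_i=\int_{I_i}a_t\,dt,\quad\overline Z_i=\int_{I_i}\overline a_t\,dt,\quad v_i=\mathbb E_iZ_i^2,\quad\mathcal V=\sum_{i=1}^nv_i.$$

**Step 1: moments.** For $t\in I_i$, let $Z(t)$ and $\overline Z(t)$ be the integrals of $a$ and $\overline a$ over $[(i-1)\delta,t]$. For integers $p\ge2$,

$$Z_i^p=p(p-1)\int_{I_i}Z(t)^{p-2}a_t\,(Z_i-Z(t))\,dt.$$

Given $\mathcal F_t$, the last factor has conditional mean at most $w$, and the other factors are known. The same argument applies to $\overline Z_i$ with $\mathcal F_{t-\delta}$, because

$$\mathbb E[\overline Z_i-\overline Z(t)\mid\mathcal F_{t-\delta}]=\mathbb E[Z_i-Z(t)\mid\mathcal F_{t-\delta}]\le w.$$

Both $\sigma$-fields contain $\mathcal F_{(i-2)\delta}$. Also $\mathbb E_i\overline Z_i=\mathbb E_iZ_i\le w$. Hence, for $p\ge1$,

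$$\mathbb E_iZ_i^p\le pw\,\mathbb E_iZ_i^{p-1},\qquad\mathbb E_i\overline Z_i^p\le pw\,\mathbb E_i\overline Z_i^{p-1}.\tag{6.1}$$

It follows that $e^{Z_i/(2w)}$ and $e^{\overline Z_i/(2w)}$ have mean at most $2$. Outside an event of probability $4(n+1)e^{-x}$, therefore,

$$\max_{i\le n+1}\max(Z_i,\overline Z_i)\le2wx.\tag{6.2}$$

Since $\overline Z(t)$ is $\mathcal F_{t-\delta}$-measurable,

$$\mathbb E_i\overline Z_i^2=2\mathbb E_i\int_{I_i}\overline Z(t)a_t\,dt\le2\mathbb E_i(\overline Z_iZ_i).$$

The Cauchy–Schwarz inequality gives $\mathbb E_i\overline Z_i^2\le4v_i$.

**Step 2: an exponential bound.** Suppose that $W_i$ is bounded and $\mathcal F_{i\delta}$-measurable, with $\mathbb E_ie^{W_i}\le1$. By successive conditioning, the exponentials of the sums over even and over odd indices each have mean at most one. The Cauchy–Schwarz and Markov inequalities yield

$$\mathbb P\Big(\sum_{i=1}^nW_i>2x\Big)\le e^{-x}.\tag{6.3}$$

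Let $\xi_i=\int_{I_i}(\chi_t-\overline\chi_t)\,dt$. Then $\mathbb E_i\xi_i=0$ and $|\xi_i|\le Z_i+\overline Z_i$. Step 1 gives

$$\mathbb E_i|\xi_i|^p\le2^{p-1}\,\frac{p!}{2}\,w^{p-2}(v_i+4v_i)=5\,p!\,(2w)^{p-2}v_i,\qquad p\ge2.$$

Thus $\mathbb E_ie^{\pm\lambda\xi_i}\le e^{10\lambda^2v_i}$ for $0<\lambda\le1/(4w)$. Apply (6.3) to $W_i=\pm\lambda\xi_i-10\lambda^2v_i$, for each $\lambda=2^{-j}/(4w)$ with $0\le j\le n$. Outside an event of probability $2(n+1)e^{-x}$, all these $\lambda$ satisfy

$$|S_{n\delta}|\le10\lambda\mathcal V+2x/\lambda.$$

Since $\mathcal V\le2nw^2$, some grid value is at most $\sqrt{x/\mathcal V}$. Taking the largest such value gives

$$|S_{n\delta}|\le14\sqrt{x\mathcal V}+8wx.\tag{6.4}$$

**Step 3: comparison of variances.** By (6.1), we have $\mathbb E_iZ_i^4\le12w^2v_i$, and both $v_i$ and $\mathbb E_i\overline Z_i^2$ are at most $2w\mathbb E_i\overline Z_i$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives

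$$\mathbb E_ie^{-Z_i^2/(12w^2)}\le e^{-v_i/(24w^2)},\qquad\mathbb E_ie^{-\overline Z_i/(2w)}\le e^{-v_i/(8w^2)}.$$

By (6.3), outside an event of probability $2e^{-x}$,

$$\mathcal V\le2Q_n+48w^2x,\qquad\mathcal V\le4w\Lambda_n+16w^2x.\tag{6.5}$$

Since $e^y\le1+2y$ on $[0,1]$, we may also apply (6.3) to

$$W_i=\min\{1,Z_i^2/(2wx)^2\}-2v_i/(2wx)^2.$$

On (6.2), and outside an event of probability $e^{-x}$, this gives $Q_n\le2\mathcal V+8w^2x^3$. Finally, (6.2) implies $|S_T-S_{n\delta}|\le4wx$ for $T\in I_{n+1}$. These two bounds, with (6.4) and (6.5), prove the lemma. □

**Lemma 6.2.** *Let $M=\|f\|_{D^+}<\infty$ and $T\ge3\max(1,\delta)$. There is an event $\Omega_T$, depending on $T$ only through $\lfloor T/\delta\rfloor$, such that $\mathbb P(\Omega_T^c)\le C_0T^{-3}$ and, on $\Omega_T$, for all $m\ge0$,*

$$\|\widehat f_{T,m}-P_m\overline f_T\|_D\le C_0\big(\sqrt{(M+\Delta_T)u_T(m)}+u_T(m)\big),\tag{6.6}$$

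$$\|\widehat f_{T,m}-P_m\overline f_T\|_D\le C_0\big(\sigma_T(m)+u_T(m)\big),\tag{6.7}$$

$$\sigma_T(m)\le C_0\max_{j\le m}\big(\sqrt{(M+\Delta_T)u_T(j)}+(j+\log T)u_T(j)\big).\tag{6.8}$$

*The constant $C_0$ depends only on $\phi,D,\delta$. Almost surely, $\Omega_T$ occurs for all large $T$.*

*Proof.* Let $n=\lfloor T/\delta\rfloor$. For $m\ge0$ and $k\in\mathcal K_m$, apply Lemma 6.1 with

$$a_t=\mathbf 1_{B_{mk}}(X_t),\quad\chi_t=\frac{\phi(2^mX_t-k)}{\|\phi\|_\infty},\quad w=(2N)^d\tau(2^{-m}),\quad x=(d+1)m+4\log n.$$

This $w$ is admissible because $B_{mk}$ is a union of $(2N)^d$ cubes of side $2^{-m}$. The exceptional probabilities sum to at most $Cn^{-3}\sum_m2^{dm}e^{-(d+1)m}\le Cn^{-3}$. This defines $\Omega_T$, and the Borel–Cantelli lemma gives the last assertion.

By (2.1), the left side of (6.6) is at most $C2^{dm}T^{-1}\max_k|S_T|$. Moreover, $x\le C(m+\log T)$ and

$$\Lambda_n\le T\int_{B_{mk}}\overline f_T\le CT2^{-dm}(M+\Delta_T).$$

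The bound on $S_T$ now gives (6.6) and (6.7). The bound on $Q_n$, at each level $j\le m$, gives (6.8). □

### Proof of Theorem 3.1

The first inequality follows from (6.6), since eventually $\Delta_T\le1$. For the second, note that $\mathbb E\widehat f_{T,m}=P_mf$, and that $\|P_m(\overline f_T-f)\|_D\le C\Delta_T$ by (2.1). □

### Proof of Theorem 3.2

By (2.1) and (2.2),

$$\|P_m\overline f_T-f\|_D\le C(L2^{-ms}+\Delta_T).\tag{6.9}$$

At the chosen level, $2^{-ms}\le C\ell_T^{e_0}$ and $u_T(m)\le C\ell_T^{2e_0}$. Use (6.6) with $M\le L$ and $\sqrt{\Delta_Tu_T}\le\Delta_T+u_T$. On $\Omega_T$ we obtain

$$\|\widehat f_{T,m}-f\|_D\le C(\ell_T^{e_0}+\Delta_T),\tag{6.10}$$

with the same $C$ for all processes satisfying (C.2) and (C.3). □

### Proof of Theorem 3.3

For the upper bound, truncate the estimator of Theorem 3.2 to $[0,L]$. Its error satisfies (6.10) on $\Omega_T$ and is at most $L$ elsewhere.

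All our lower bounds use the following construction. Let $g_0,\dots,g_k$ be bounded probability densities supported in a cube $\mathcal C$. Choose right-continuous maps $\Psi_j:[0,1)\to\mathcal C$ that carry Lebesgue measure to $g_j(x)dx$. To obtain them, take a Peano curve $\mathfrak h:[0,1]\to\mathcal C$ that preserves normalized Lebesgue measure. Then compose it with the right-continuous quantile function of the density $|\mathcal C|\,g_j\circ\mathfrak h$.

Let $(J_i)$ be a stationary ergodic sequence of labels in $\{0,\dots,k\}$. Let $U,V_0,V_1,\dots$ be independent uniform variables on $[0,1)$, independent of the labels. For $0<\eta\le\delta$, define the *sweeping process*

$$X_t=\Psi_{J_{i(t)}}\big((t/\eta+U+V_{i(t)})\bmod1\big),\qquad i(t)=\lfloor t/\eta+U\rfloor.$$

During a complete block $\{t:i(t)=i\}$, it spends exactly the time $\eta\int_Bg_{J_i}$ in a Borel set $B$. For $T\ge2\delta$, its path on $[0,T]$ uses only the first $n_T=\lfloor T/\eta\rfloor+2\le2T/\eta$ labels.

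**Lemma 6.3.** *The sweeping process is stationary and ergodic, with density $f=\mathbb Eg_{J_0}$. Put $g^*=\max_j\|g_j\|_\infty$. For the natural filtration:*

(a) *$\|\overline f_T-f\|_{\mathbb R^d}\to0$ almost surely and in $L^2$, and $\tau(\rho)\le3\delta g^*\rho^d$.*

(b) *If the labels are independent, then $\Delta_T\equiv0$ and*

$$\tau(\rho)\le\eta\min(1,g^*\rho^d)+2\delta\|f\|_\infty\rho^d.$$

*Proof.* The sequence $(J_i,V_i)$ is ergodic, being the product of an ergodic sequence and an i.i.d. one. The process $X$ is a factor of its suspension flow with constant roof $\eta$. Hence $X$ is stationary and ergodic.

Since $\eta\le\delta$, the path up to time $t-\delta$ involves only blocks before $i(t)$. Given $U$, all the labels and $(V_i)_{i<i(t)}$, the variable $X_t$ has density $g_{J_{i(t)}}$. Therefore

$$f_t=\sum_j\mathbb P(J_{i(t)}=j\mid\mathcal F_{t-\delta})\,g_j.\tag{6.11}$$

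For independent labels this equals $f$.

In general, fix a Borel set $B$. Apply Lemma 6.1 with $a_t=\chi_t=\mathbf 1_B(X_t)$, $w=\delta$ and $x=3\log n$. The Borel–Cantelli lemma gives $S_T/T\to0$, so Birkhoff's theorem gives $\int_B\overline f_T\to\int_Bf$ almost surely. By (6.11), $\overline f_T$ stays in the finite-dimensional span of the $g_j$, whose elements are determined by finitely many such integrals. The convergence is therefore uniform. It holds in $L^2$ by boundedness.

Finally, $[t,t+\delta]$ is covered by the current block and the next $\lceil\delta/\eta\rceil$ blocks. The current block contributes at most $\eta\min(1,g^*\rho^d)$ to the time spent in a cube of side $\rho$. The others have total length at most $2\delta$, so they contribute at most $2\delta g^*\rho^d$. For independent labels, their conditional expected contribution is at most $2\delta\|f\|_\infty\rho^d$. □

**Common notation.** Fix $\beta>0$ with $\beta\le\min\{1/2,L/2,A/(8\delta)\}$ and $\beta|D^+|<1$. Let $f^0\le\beta$ be a smooth compactly supported density equal to $\beta$ on $D^+$. It belongs to every $\mathcal H(s,L)$. Let $b$ be a smooth density supported in $(0,1)^d$, and note that $\|b\|_\infty\ge1$.

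For $0<h\le1$, place $n_h=\lfloor1/h\rfloor^d$ densities $b_k(x)=h^{-d}b((x-x_k)/h)$ in $[0,1]^d$, with disjoint supports. Put

$$p=ch^{s+d},\qquad f^k=(1-p)f^0+pb_k,\qquad f^-=\frac{f^0-pb_1}{1-p}.$$

We have $pb_k(x)=ch^sb((x-x_k)/h)$. Hence, for every sufficiently small $c\in(0,1/2]$ and all $h$, the functions $f^k$ and $f^-$ are densities in $\mathcal H(s,L)$ bounded by $2\beta$. For distinct $j,k\ge1$,

$$\min\{\|f^j-f^k\|_D,\ \|f^k-f^0\|_D,\ \|f^--f^0\|_D\}\ge ch^s/2.\tag{6.12}$$

Let $\eta_0=\min\{\delta,A/(2\|b\|_\infty)\}$. Consider a sweeping process with independent labels, $\eta=\eta_0h^\gamma$, $g^*\le\|b\|_\infty h^{-d}$ and $f\le2\beta$. Since $\min(1,y^d)\le y^\gamma$ for $y>0$, Lemma 6.3(b) gives

$$\tau(\rho)\le\eta_0\|b\|_\infty\rho^\gamma+4\delta\beta\rho^d\le A\rho^\gamma,\qquad0<\rho\le1.\tag{6.13}$$

**The term $\ell_T^{e_0}$.** Take $h=\ell_T^{1/(2s+d-\gamma)}$, $\eta=\eta_0h^\gamma$ and $\alpha=\beta h^d/\|b\|_\infty$. Then $n_h\alpha\le1/2$. Use the densities

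$$g_k=b_k\quad(1\le k\le n_h),\qquad g_0=\frac{f^0-\alpha\sum_kb_k}{1-n_h\alpha}\in[0,2\beta].$$

Let $\nu_0$ give mass $\alpha$ to each $k\ge1$ and the remaining mass to $0$. For $k\ge1$, let $\nu_k$ be $(1-p)\nu_0$ plus an atom of mass $p$ at $k$. Independent labels with law $\nu_k$ produce a process with density $f^k$. By (6.13) it lies in $\mathcal P(s,\gamma)$, and it has $\Delta_T\equiv0$. Denote its law on $[0,T]$ by $\mathbb P_k$.

For every $k$, the path is the same function of the labels, $U$ and $(V_i)$. Therefore

$$\mathrm{KL}(\mathbb P_k\,|\,\mathbb P_0)\le n_T\,\chi^2(\nu_k\,|\,\nu_0)\le\frac{2Tp^2}{\eta\alpha}=Cc^2Th^{2s+d-\gamma}=Cc^2\log T.$$

By Fano's inequality (see Tsybakov (2009), Chapter 2), any rule for choosing among $\mathbb P_1,\dots,\mathbb P_{n_h}$ has average error probability at least

$$1-\frac{\max_k\mathrm{KL}(\mathbb P_k\,|\,\mathbb P_0)+\log2}{\log n_h}.$$

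Since $\log n_h\asymp\log T$, this exceeds $1/2$ for small $c$ and large $T$. By (6.12), every estimator has maximal risk at least $ch^s/8=c\ell_T^{e_0}/8$.

**The term $\varepsilon$.** Take $h=1$, $\eta=\delta$, $g_0=f^0$ and $g_1=f^1$. Let $(\iota_i)$ be independent Bernoulli variables with mean $\varepsilon$. Let $(\zeta_i)$ be an independent stationary symmetric Markov chain on $\{0,1\}$. Choose its switching probability positive but so small that its first $n_T$ values all equal $1$ with probability at least $1/4$.

Let $X$ have labels $\iota_i$, and let $X'$ have labels $\zeta_i\iota_i$. Their densities are

$$f=g_0+\varepsilon(g_1-g_0),\qquad f'=g_0+\tfrac\varepsilon2(g_1-g_0).$$

By Lemma 6.3(a), both processes lie in $\mathcal P(s,\gamma)$. The first has $\Delta_T=0$. For the second, $\iota_{i(t)}$ is independent of $\mathcal F_{t-\delta}$, so the weight of $g_1$ in (6.11) lies in $[0,\varepsilon]$. As $\|g_1-g_0\|_\infty\le1$, it has $\Delta_T\le\varepsilon$.

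The law of $X'$ on $[0,T]$ dominates one quarter of the law of $X$. Hence, for any estimator,

$$\mathbb E\|\widetilde f_T-f\|_D+4\,\mathbb E'\|\widetilde f_T-f'\|_D\ge\|f-f'\|_D\ge c\varepsilon/4.$$

The two lower bounds together prove the theorem. □

### Proof of Proposition 3.4

Take smooth densities $g_0,g_1$ with disjoint supports in $(0,1)^d$, and $\eta=\delta$. Let the labels form a stationary alternating renewal sequence on $\{0,1\}$. Its complete runs have independent lengths $R_j$, with $\mathbb P(R_j=k)$ proportional to $(k\log k)^{-2}$ for $k\ge2$. Then $\mathbb ER_j<\infty$, while $\mathbb ER_j^q=\infty$ for every $q>1$.

The label and the remaining run length form an irreducible positive recurrent Markov chain, so the labels are ergodic. Lemma 6.3(a) gives the first assertion, with $f=(g_0+g_1)/2$.

Choose a compact neighbourhood $B\subset D$ of the support of $g_1$ that is disjoint from the support of $g_0$. For all $m$ at least some $m_0$, the integral $\int_BK_m(x,y)\,dx$ equals $1$ on the support of $g_1$ and $0$ on that of $g_0$. Thus

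$$T\int_B(\widehat f_{T,m}-\mathbb E\widehat f_{T,m})=\int_0^T\big(J_{i(t)}-\tfrac12\big)\,dt=:W(T).$$

The $j$th complete run ends at a time $t_j=O(j)$ almost surely, and $|W(t_j)-W(t_{j-1})|=\delta R_j/2$. For $0<a<1$ we have $\mathbb ER_j^{1/(1-a)}=\infty$. The second Borel–Cantelli lemma gives $\limsup_jR_j/j^{1-a}=\infty$ almost surely. Hence $\limsup_T|W(T)|/T^{1-a}=\infty$. Letting $a$ decrease to zero along a sequence completes the proof. □

### Proof of Theorem 3.5

**Necessity.** Condition (3.2) follows from the lower bound of order $\ell_T^{e_0}$ above, whose processes have $\Delta_T\equiv0$. For (3.3) we use a two-point argument of the kind introduced by Lepskii (1990) and Brown and Low (1996).

Take $h=\ell_T^{1/(s+d-\gamma')}$, $\eta=\eta_0h^{\gamma'}$, $p=ch^{s+d}$, $g_0=f^-$ and $g_1=b_1$. Let $X$ be the sweeping process built from $g_0$ alone. It has density $f^-$. Lemma 6.3(a) gives $\tau(\rho)\le6\delta\beta\rho^d$, so $X\in\mathcal P(s,\gamma)$.

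Let $X'$ have independent Bernoulli labels with mean $p$. Its density is $(1-p)f^-+pb_1=f^0$, and $X'\in\mathcal P(s',\gamma')$ by (6.13). Both processes have $\Delta_T\equiv0$.

Conditionally on its first $n_T$ labels being zero, $X'$ has the law of $X$ on $[0,T]$. This event has probability

$$(1-p)^{n_T}\ge\exp(-4pT/\eta)=T^{-4c/\eta_0}.$$

By (6.12), every estimator therefore satisfies

$$\mathbb E\|\widetilde f_T-f^-\|_D+T^{4c/\eta_0}\,\mathbb E'\|\widetilde f_T-f^0\|_D\ge\frac c2\,\ell_T^{s/(s+d-\gamma')}.$$

Suppose that both $e(s,\gamma)$ and $e(s',\gamma')$ exceed $s/(s+d-\gamma')$. Choose $c$ so small that $4c/\eta_0<e(s',\gamma')-s/(s+d-\gamma')$. The last display then contradicts (3.1) as $T\to\infty$.

**Sufficiency.** Comparing classes two at a time is in the spirit of Cai and Low (2005). Write $\ell=\ell_T$ and $\widehat f_m=\widehat f_{T,m}$. For $s,a>0$, let

$$m(s,a)=\lceil(a/s)\log_2(1/\ell)\rceil.$$

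At $m=m(s,a)$ we have $2^{-ms}\le\ell^a$ and $2^{(d-\gamma)m}\ell\le2^d\ell^{1-a(d-\gamma)/s}$. Consequently,

$$2^{(d-\gamma)m}\ell\le\begin{cases}2^d\ell^{2a}&\text{if }a\le s/(2s+d-\gamma),\\2^d\ell^{a}&\text{if }a\le s/(s+d-\gamma).\end{cases}\tag{6.14}$$

Suppose that $X\in\mathcal P(s,\gamma)$ and $0<a\le e_0(s,\gamma)$. Since $\gamma\le d$, the first case gives $u_T(j)\le C\ell^{2a}$ for all $j\le m(s,a)$. As $\ell^a\log T$ is bounded, (6.8) yields

$$\sigma_T(m(s,a))\le C(\ell^a+\Delta_T)\quad\text{on }\Omega_T.\tag{6.15}$$

*The estimator.* We use only the levels $m\le\lceil s_0^{-1}\log_2T\rceil$. By (3.2), these include $m_\theta=m(s,e(\theta))$ for every $\theta=(s,\gamma)\in\Theta$. Put

$$R_\theta(m)=C_1\big(L2^{-ms}+\sigma_T(m)+A2^{(d-\gamma)m}\ell\big).$$

By (6.7) and (6.9), we can choose $C_1=C_1(\phi,D,\delta,s_0)\ge1$ such that, for $X\in\mathcal P(\theta)$, on $\Omega_T$ and at all these levels,

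$$\|\widehat f_m-f\|_D\le R_\theta(m)+C_1\Delta_T.\tag{6.16}$$

Define the observable criterion

$$\Gamma(\theta)=\ell^{e(\theta)}+R_\theta(m_\theta)+\max_{j,m}\big(\|\widehat f_j-\widehat f_m\|_D-R_\theta(j)-R_\theta(m)\big)_+.$$

Select $\theta'=(s',\gamma')$ with $\Gamma(\theta')\le\inf_\Theta\Gamma+1/T$. This can be done measurably. Indeed, $\Gamma$ is a continuous function of $(s,\gamma,e(\theta),m_\theta)\in\mathbb R^3\times\mathbb N$, so it suffices to search a nonrandom countable subset of $\Theta$. Let $\widetilde f_T$ be $\widehat f_{m_{\theta'}}$ truncated to $[0,L]$.

*Its error.* Let $X\in\mathcal P(\theta)$, $\theta=(s,\gamma)$, and work on $\Omega_T$. The constants below may depend on $\theta$, but not on $\theta'$ or $X$. By (6.16), the maximum in $\Gamma(\theta)$ is at most $2C_1\Delta_T$. With (6.14) and (6.15), this gives

$$\max\{\Gamma(\theta),\Gamma(\theta')\}\le\Xi:=C(\ell^{e(\theta)}+\Delta_T).$$

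We compare $\widehat f_{m_{\theta'}}$ and $f$ through an auxiliary level. Set

$$s_*=\min(s,s'),\quad\gamma_*=\min(\gamma,\gamma'),\quad e_*=\min\{e(\theta),e(\theta')\},\quad m_*=m(s_*,e_*).$$

We bound the three terms of $R_\theta(m_*)$ and $R_{\theta'}(m_*)$ in turn.

The first term of $\Gamma$ shows that $\ell^{e_*}\le\Xi$. Hence $2^{-m_*s_*}\le\Xi$.

Next, $m_*\le m_\theta$ if $s_*=s$, and $m_*\le m_{\theta'}$ if $s_*=s'$. Since $\sigma_T$ is nondecreasing, the second term of $\Gamma$ shows that $\sigma_T(m_*)\le\Xi$.

Finally, $e_*\le s_*/(s_*+d-\gamma_*)$. This follows from (3.2) when $(s_*,\gamma_*)$ is one of $\theta,\theta'$, and from (3.3) otherwise. The second case of (6.14) gives $2^{(d-\gamma_*)m_*}\ell\le2^d\Xi$.

Thus $R_\theta(m_*)+R_{\theta'}(m_*)\le C\Xi$. The definition of $\Gamma(\theta')$ and (6.16) now give

$$\begin{aligned}\|\widetilde f_T-f\|_D&\le\|\widehat f_{m_{\theta'}}-\widehat f_{m_*}\|_D+\|\widehat f_{m_*}-f\|_D\\&\le\Gamma(\theta')+R_{\theta'}(m_*)+R_\theta(m_*)+C_1\Delta_T\le C(\ell^{e(\theta)}+\Delta_T).\end{aligned}$$

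Outside $\Omega_T$ the error is at most $L$. Lemma 6.2 gives both (3.1) and the almost sure bound. □

### Proof of Corollary 3.6

Apply Theorem 3.5 with $e=e_0$. Condition (3.3) is automatic when its two points coincide. It is also automatic when the two given points are interchanged, because $e_0(s,\gamma)\le s'/(s'+d-\gamma)$. It remains to ask whether one of the two minimax exponents is at most $s/(s+d-\gamma')$. For $e_0(s,\gamma)$ this means $s\ge\gamma-\gamma'$. For $e_0(s',\gamma')$ it means $1/s-1/s'\le1/(d-\gamma')$. □

### Proof of Theorem 3.7

Write $e=e(s,\gamma)$ and $m_1=m(s,e)$. This level is admissible because $e/s<1/d$. On $\Omega_T$, (6.15) and the second case of (6.14), taken with $\gamma=0$, give

$$\kappa_T(m_1)\le C(\ell_T^e+\Delta_T).$$

Since $\tau\le\delta$, (6.7) and (6.9) show that, for $j\ge m_1$,

$$\|\widehat f_j-f\|_D\le\kappa_T(j)+\Xi,\qquad\Xi=C(\ell_T^e+\Delta_T).$$

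As $\kappa_T$ is nondecreasing, $G(m_1)\le2\kappa_T(m_1)+2\Xi$. The definition of $G$ gives $\|\widehat f_j-\widehat f_m\|_D\le G(j)+G(m)$ for any two admissible levels. Hence

$$\|\widehat f_{\widehat m}-f\|_D\le2G(m_1)+\kappa_T(m_1)+\Xi\le C(\ell_T^e+\Delta_T).$$

Outside $\Omega_T$ the error is at most $CT+L$, which contributes $O(T^{-2})$ to the risk. □

### Proof of Theorem 4.1

We may assume $|\varphi|\le1$. Repeat the proof of (6.6) with $\chi_t=\varphi(Y_t)\phi(2^mX_t-k)/\|\phi\|_\infty$ and the same $a_t$. By (N.1), the centring is now $P_m(\mu\overline f_T)$. Thus, almost surely,

$$\|\widehat H_{T,m}-P_m(\mu\overline f_T)\|_D+\|\widehat f_{T,m}-P_m\overline f_T\|_D=O(\ell_T^{e_0}).$$

For $x\in D$, the difference $P_m(\mu\overline f_T)(x)-\mu(x)P_m\overline f_T(x)$ equals

$$[P_m(\mu f)-\mu f](x)-\mu(x)[P_mf-f](x)+\int K_m(x,y)(\mu(y)-\mu(x))(\overline f_T-f)(y)\,dy.$$

The product $\mu f$ is $s$-Hölder, so the first two terms are $O(2^{-ms})$ by (2.2). The integral is $O(2^{-m\min(s,1)}\Delta_T)$, uniformly in $x$. This bounds $\widehat H_{T,m}-\mu\widehat f_{T,m}$ on $D$. By Theorem 3.2 and (N.2), $\widehat f_{T,m}$ is eventually bounded away from zero on $D_0$. Dividing by it completes the proof. □

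## REFERENCES

1. I. Banerjee and P. Alquier, "Self-normalized Bernstein Inequalities for Regenerative Processes and Applications to Learning Without Independence", arXiv:2610.30119 (2026).
2. D. Blanke, "Estimation adaptative de la densité avec données échantillonnées", C. R. Math. Acad. Sci. Paris **337**, 675–678 (2003).
3. D. Blanke and D. Bosq, "A Family of Minimax Rates for Density Estimators in Continuous Time", Stochastic Anal. Appl. **18**, 871–900 (2000).
4. D. Bosq, "Parametric Rates of Nonparametric Estimators and Predictors for Continuous Time Processes", Ann. Statist. **25**, 982–1000 (1997).
5. S. Bouzebda and S. Didi, "Some Results about Kernel Estimators for Function Derivatives Based on Stationary and Ergodic Continuous Time Processes with Applications", Comm. Statist. Theory Methods, DOI:10.1080/03610926.2020.1805466 (2020).
6. S. Bouzebda, S. Didi, and L. El Hajj, "Multivariate Wavelet Density and Regression Estimators for Stationary and Ergodic Continuous Time Processes: Asymptotic Results", Math. Methods Statist. **24**, 163–199 (2015).
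7. L. D. Brown and M. G. Low, "A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation", Ann. Statist. **24**, 2524–2535 (1996).
8. T. T. Cai and M. G. Low, "On Adaptive Estimation of Linear Functionals", Ann. Statist. **33**, 2311–2343 (2005).
9. J. V. Castellana and M. R. Leadbetter, "On Smoothed Probability Density Estimation for Stationary Processes", Stochastic Process. Appl. **21**, 179–193 (1986).
10. A. Dalalyan and M. Reiß, "Asymptotic Statistical Equivalence for Ergodic Diffusions: The Multidimensional Case", Probab. Theory Related Fields **137**, 25–47 (2007).
11. N. Dexheimer, C. Strauch, and L. Trottner, "Mixing It Up: A General Framework for Markovian Statistics", arXiv:2011.00308 (2020).
12. A. M. Garsia, "On a Convex Function Inequality for Martingales", Ann. Probab. **1**, 171–174 (1973).
13. E. Giné and R. Nickl, "Uniform Limit Theorems for Wavelet Density Estimators", Ann. Probab. **37**, 1605–1646 (2009).
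14. A. Goldenshluger and O. Lepski, "Bandwidth Selection in Kernel Density Estimation: Oracle Inequalities and Adaptive Minimax Optimality", Ann. Statist. **39**, 1608–1632 (2011).
15. L. Györfi, "Strongly Consistent Density Estimate from Ergodic Sample", J. Multivariate Anal. **11**, 81–84 (1981).
16. R. Z. Khasminskii, "On Positive Solutions of the Equation $\mathfrak Au+Vu=0$", Theory Probab. Appl. **4**, 309–318 (1959).
17. O. V. Lepskii, "On a Problem of Adaptive Estimation in Gaussian White Noise", Theory Probab. Appl. **35**, 454–466 (1990).
18. E. Masry, "Multivariate Probability Density Estimation by Wavelet Methods: Strong Consistency and Rates for Stationary Time Series", Stochastic Process. Appl. **67**, 177–193 (1997).
19. A. Maurer and M. Pontil, "Empirical Bernstein Bounds and Sample Variance Penalization", in *Proc. 22nd Conference on Learning Theory* (2009).
20. Y. Meyer, *Wavelets and Operators* (Cambridge Univ. Press, Cambridge, 1992).
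21. C. Strauch, "Adaptive Invariant Density Estimation for Ergodic Diffusions over Anisotropic Classes", Ann. Statist. **46**, 3451–3480 (2018).
22. A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, New York, 2009).
23. W. B. Wu, Y. Huang, and Y. Huang, "Kernel Estimation for Time Series: An Asymptotic Theory", Stochastic Process. Appl. **120**, 2412–2431 (2010).
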